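# The approximation threshold of robust network design with $h$ routing templates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem $(h\text{-}RND)$, capacities of minimum cost must be installed on a directed network so that every demand of a polytope, given by linear constraints, is served by one of $h$ splittable routing templates. Scutellà proved hardness for two templates by a reduction from Partition, in which part of the routing is prescribed and only the extreme demands are served. We determine the approximation threshold of the problem itself, with free templates and the whole polytope to be served.

Let $\rho_h$ be the worst-case ratio between the optimal costs with one template and with $h$ templates. We prove that $\rho_2=3/2$, that $\rho_h=(\frac12+o(1))\ln^2h$, and that for every fixed $h\ge2$ it is NP-hard to approximate $(h\text{-}RND)$ within any constant below $\rho_h$. Thus, unless P = NP, optimal oblivious routing has the best possible ratio among polynomial-time algorithms. This remains true for algorithms that may use polynomially many templates. When $h\le n$ is part of the input, where $n$ is the number of nodes, the threshold is $\Theta(\log^2n)$.

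**Keywords:** robust optimization, oblivious routing, finite adaptability, hardness of approximation.

## Introduction

Consider a directed network $G=(V,E)$ with $n$ nodes, a unit capacity cost $c_e\ge0$ for each arc $e$, and a set $K$ of origin-destination pairs. The possible demands form a non-empty polytope $\mathcal D\subseteq\mathbb R_+^K$, given by linear constraints. A *routing template* $y$ assigns to every pair $k$ a splittable unit flow $y^k$ from its origin to its destination. The templates form a convex set $Y$. Under $y$, a demand $d$ places on arc $e$ the load
$$\mathrm{load}_e(y,d)=\sum_{k\in K}d_k\,y^k_e .$$
Given capacities $x$, the set of demands *served* by $y$ is
$$\mathcal D(y,x)=\{d\in\mathcal D:\ \mathrm{load}_e(y,d)\le x_e\ \ \forall e\in E\}.$$
Robust network design with $h$ routing templates, or $(h\text{-}RND)$, is the problem
$$OPT_h=\min\Big\{\sum_{e\in E}c_ex_e:\ x\ge0,\ \ y^1,\dots,y^h\in Y,\ \ \bigcup_{i=1}^h\mathcal D(y^i,x)=\mathcal D\Big\}.$$

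The case $h=1$ is oblivious routing, which is solvable in polynomial time [3], [7]. At the other extreme is dynamic routing, where each demand has its own template. It is coNP-hard [10] and has no constant-factor approximation unless P = NP [1]. In directed networks, oblivious routing approximates it within $O(\sqrt{|K|})$ [2]. These results do not determine the complexity of using a bounded number of templates.

Ben-Ameur [6] proposed to cut $\mathcal D$ by a hyperplane and to use one template on each side; see [8] for polynomial cases and [15] for a comparison with other models. Arbitrary covers were introduced by Scutellà [18]. The closest result to ours is her hardness theorem for $(2\text{-}RND)$ [19]. Its reduction starts from Partition, prescribes the templates of some pairs, and requires only the extreme points of $\mathcal D$ to be served. It gives no constant approximation gap. In general robust linear optimization, NP-hardness with two prepared solutions is due to Bertsimas and Caramanis [9], and a recent classification is in [16]. We know of no earlier approximation hardness for $(h\text{-}RND)$.

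Let $\rho_h$ be the least constant such that $OPT_1\le\rho_h\,OPT_h$ on all instances. An optimal oblivious routing is then a $\rho_h$-approximation for $(h\text{-}RND)$. We prove that, for each fixed $h\ge2$, every smaller constant ratio is NP-hard to achieve. This holds with a single destination, costs in $\{0,1\}$ and paths of at most two arcs. Moreover, in the negative instances of our reduction, even quasi-polynomially many templates do not close the gap. We also show that $\rho_2=3/2$ and $\rho_h\sim\frac12\ln^2h$, and we extend the hardness to polynomially large $h$.

The reduction starts from the Label Cover theorem of Dinur and Steurer [12]. It borrows several other ideas:

- Combining a two-prover game with an extremal gadget is familiar from Set Cover [14].
- The network resembles the two-layer lower bound for directed oblivious routing in [5].
- The greedy count in Lemma 1.2 follows the classical one for Set Cover [11].
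- The random weights in Lemma 1.4 are modelled on priority sampling [13].

Section 1 contains the bounds on $\rho_h$, the hardness theorem and its corollaries. One corollary shows that, when only listed extreme demands must be served, the two-template problem is NP-hard to approximate within $n^{1/2-\varepsilon}$. Section 2 collects some open questions.

## 1. Hardness of approximating $(h\text{-}RND)$

We write $[h]=\{1,\dots,h\}$ and $H_h=\sum_{r=1}^h1/r$. For a vector $x$ and an index set $T$, we write $x(T)=\sum_{s\in T}x_s$.

**Preliminary observations.** The advantage of $h$ templates can be described without a network. Let $\varphi$ be a non-negative $h\times\ell$ matrix whose rows sum to 1, and let $\gamma\in\mathbb R^\ell$ be positive. Each row is a way of spreading one unit of traffic over $\ell$ resources with capacities $\gamma_j$.

A vector $u\in\mathbb R_+^\ell$ *blocks* row $i$ if $u_j\varphi_{ij}>\gamma_j$ for some $j$. We call $(\varphi,\gamma)$ an *$h$-pattern* if no $u$ with $\sum_ju_j\le1$ blocks all the rows. Its *weight* is $\Gamma=\sum_j\gamma_j$. Define
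$$r_h=\sup\{1/\Gamma:\ \Gamma\text{ is the weight of an $h$-pattern}\},$$
with no bound on $\ell$. We shall see that $r_h=\rho_h$.

Rational patterns suffice in this supremum. Indeed, since $u_j\le1$, we may replace $\varphi$ by a row-stochastic matrix within $\eta$ of it entrywise, provided that each $\gamma_j$ is raised by at least $\eta$.

For example, take an $h\times h$ Latin square $(q_{ij})$ with entries in $[h]$, and put
$$\varphi_{ij}=\frac1{H_h\,q_{ij}},\qquad \gamma_j=\frac1{hH_h}.$$
Column $j$ blocks row $i$ exactly when $q_{ij}<hu_j$. It therefore blocks no row if $u_j=0$, and fewer than $hu_j$ rows otherwise. So this is an $h$-pattern, and
$$r_h\ge H_h. \tag{1}$$

**Lemma 1.1** *Every instance satisfies $OPT_1\le r_h\,OPT_h$.*

*Proof:* Let $(x,y^1,\dots,y^h)$ be feasible. At an arbitrarily small extra cost, assume $x>0$. Let $j$ range over the pairs $(e_j,d^j)$ formed by an arc and a vertex of $\mathcal D$. Put
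$$\kappa_{ij}=\frac{\mathrm{load}_{e_j}(y^i,d^j)}{x_{e_j}},\qquad \Lambda=\min_\mu\max_j\sum_i\mu_i\kappa_{ij},$$
where $\mu$ ranges over probability vectors. For an optimal $\mu$, the template $\sum_i\mu_iy^i$ serves all of $\mathcal D$ with capacities $\Lambda x$. It remains to show that $\Lambda\le r_h$, and we may assume $\Lambda>0$.

By the minimax theorem there is a probability vector $\alpha$ such that $S_i=\sum_j\alpha_j\kappa_{ij}\ge\Lambda$ for all $i$. On the columns with $\alpha_j>0$, set $\varphi_{ij}=\alpha_j\kappa_{ij}/S_i$ and $\gamma_j=\alpha_j/\Lambda$.

Let $u\ge0$ with $\sum_ju_j\le1$, and take any $d^0\in\mathcal D$. The demand $\sum_ju_jd^j+(1-\sum_ju_j)d^0$ lies in $\mathcal D$, so some $y^i$ serves it. Since demands are non-negative, $u_j\kappa_{ij}\le1$ for all $j$, and hence $u_j\varphi_{ij}\le\gamma_j$. We have thus found an $h$-pattern of weight $1/\Lambda$. $\square$

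**Lemma 1.2** *We have $r_2\le3/2$ and, for every $h$,*
$$r_h\le\sum_{r=1}^h\frac{H_r}r=\frac12\Big(H_h^2+\sum_{r=1}^h\frac1{r^2}\Big).$$

*Proof:* Take a 2-pattern with $\Gamma<1$. For $i=1,2$, let $J_i=\{j:\varphi_{ij}>\gamma_j\}$ and $a_i=\max_j\varphi_{ij}/\gamma_j>1$. The sets $J_1,J_2$ are disjoint, since no unit vector blocks both rows. Row $i$ can be blocked with any mass greater than $1/a_i$. Hence $1/a_1+1/a_2\ge1$, that is, $(a_1-1)(a_2-1)\le1$. Moreover,
$$1-\Gamma\le\sum_{j\in J_i}(\varphi_{ij}-\gamma_j)\le(a_i-1)\,\gamma(J_i),\qquad i=1,2.$$
Multiplying gives $(1-\Gamma)^2\le\gamma(J_1)\gamma(J_2)\le\Gamma^2/4$, so $\Gamma\ge2/3$.

Now take an $h$-pattern and $\eta>0$. Starting from $u=0$, we block and remove rows greedily. When $r$ rows remain, some column $j$ has sum at least $r\gamma_j/\Gamma$ over these rows. For some $k\in[r]$, the $k$-th largest of these entries is at least $r\gamma_j/(\Gamma H_rk)$, since otherwise their sum would be smaller. Increase $u_j$ by $(1+\eta)\Gamma kH_r/r$. This blocks the rows of the $k$ largest entries, and we remove those rows.

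Since $H_t/t$ is non-increasing, $kH_r/r\le\sum_{t=r-k+1}^rH_t/t$. All rows are therefore blocked with total mass at most $(1+\eta)\Gamma\sum_{t=1}^hH_t/t$. This quantity must exceed 1, and we let $\eta\to0$. $\square$

The general upper bound is asymptotically attained by patterns that can be built efficiently.

**Lemma 1.3** *Fix $\varepsilon>0$. For all large $h$, one can construct in time polynomial in $h$ a rational $h$-pattern with at most $h$ columns and with $1/\Gamma\ge\frac{1-\varepsilon}2\ln^2h$.*

*Proof:* Fix an integer $s\ge4$. Let $s'$ be the largest integer with $(1-\frac1{s-1})^{s'}\ge\frac12$. Then $1\le s'\le s$, and $s'/s\to\ln2$ as $s\to\infty$. Let $J$ be the largest integer with $2s^4J^22^J\le h$, so that $J=(1-o(1))\log_2h$. Put $R=s^2J$.

For each $k\in[J]$ we first build a family $\mathcal F_k$ of at most $R2^k$ subsets of $[R]$, each of size $sJ$, such that every set of at most $s'k$ elements is disjoint from some member. A random subset of size $sJ$ avoids a given set of size $b\le s'k\le sJ$ with probability
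$$\prod_{i=0}^{b-1}\Big(1-\frac{sJ}{R-i}\Big)\ge\Big(1-\frac1{s-1}\Big)^{s'k}\ge2^{-k}.$$
By exhaustive search, we can thus repeatedly choose a member that avoids at least a $2^{-k}$ fraction of the sets not yet avoided. After $R2^k$ steps, at most $2^Re^{-R}<1$ sets remain. This takes time $2^{O(R)}=h^{O(s^2)}$.

Let $Q=(2s)!\,2^J$. The columns of the pattern are the elements of $[Q]\times[R]$. Their number is $\ell=QR$, which is at most $h$ for large $h$.

For each $k\in[J]$ and each $m\in\{s,\dots,2s-1\}$, put $q=m2^{J-k}$ and $q^+=(m+1)2^{J-k}$, and split $[Q]$ into $q$ equal cells. For each cell $I$ and each $W\in\mathcal F_k$, create a row that is uniform on $I\times W$. Its non-zero entries equal $qs/\ell$. At most $2s^4J^22^J\le h$ rows arise, and we repeat rows to obtain exactly $h$. Finally, set
$$\gamma_j=\frac1{\ell\Lambda},\qquad \Lambda=\frac{s'}s\,(H_{2s}-H_s)\,\frac{J^2}2 .$$

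Suppose that $u$ blocks all rows, and let $\nu(\tau)=|\{j:u_j>\tau\}|$. Fix $k$, $m$ and a cell $I$, and consider the columns $j\in I\times[R]$ with $u_j>1/(\Lambda qs)$. Their second coordinates meet every member of $\mathcal F_k$, so there are more than $s'k$ such columns. Summing over the cells gives $\nu(\tau)\ge qs'k$ for $\tau\le1/(\Lambda qs)$. The intervals $[q,q^+)$ are pairwise disjoint, and therefore
$$\sum_ju_j=\int_0^\infty\nu(\tau)\,d\tau\ \ge\ \sum_{k,m}\frac{qs'k}{\Lambda s}\Big(\frac1q-\frac1{q^+}\Big)=\frac{s'}{\Lambda s}\cdot\frac{J(J+1)}2\,(H_{2s}-H_s)>1 .$$

So we have a pattern of weight $1/\Lambda$. As $h\to\infty$, the ratio $\Lambda/\ln^2h$ tends to $\frac{s'}s(H_{2s}-H_s)/(2\ln^22)$. This limit tends to $1/2$ as $s\to\infty$, so a large enough constant $s$ proves the lemma. $\square$

The last preliminary lemma will produce a single demand that overloads many templates at once. Its threshold $\theta$ is only polylogarithmically small in the number $p$ of templates.

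**Lemma 1.4** *Let $0<\xi\le1/4$, let $p\ge1$ be an integer, and put*
$$\lambda=\ln(3p/\xi),\qquad \theta=\frac{\xi^3}{4\lambda^4}. \tag{2}$$
*Let $S$ be a finite set partitioned into classes, and let $x,L^1,\dots,L^p\in\mathbb R_+^S$. Assume that $L^i(S)=1$ for all $i$, that $x(S)\le1-3\xi$, and that $x(T)\le\theta$ for every class $T$. Then there is $w\in\mathbb R_+^S$ such that $w(T)\le1$ for every class $T$, and such that for every $i$ some $s\in S$ has $w_sL^i_s>x_s$.*

*Proof:* Put $x'=(1+2\xi)x$. Then $x'(S)\le1-\xi$, and $x'(T)\le2\theta$ for every class. Let $\beta=\lambda/\xi$ and $\eta=\xi/p$. Draw independent variables $U_s$, uniform on $(0,1]$, and set
$$R_s=\min\{1,\ \beta x'_s/U_s\}.$$

Call $s$ a *witness* for $i$ if $L^i_s>x'_s$ and $U_s<\beta L^i_s$. The elements with $L^i_s>x'_s$ have total $L^i$-mass at least $\xi$. So $i$ has no witness with probability at most $e^{-\beta\xi}=\xi/(3p)$. With probability at least $11/12$, every $i$ has a witness.

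Let $Z_s=R_s$ if $R_s>\eta$, and $Z_s=0$ otherwise. Since $\Pr(R_s>\tau)\le\beta x'_s/\tau$,
$$\mathbb E Z_s=\eta\Pr(R_s>\eta)+\int_\eta^1\Pr(R_s>\tau)\,d\tau\le\beta x'_s\big(1+\ln(1/\eta)\big)\le\beta\lambda x'_s .$$
Let $W$ be the sum of $Z_sZ_{s'}$ over all ordered pairs of distinct elements lying in a common class. By independence,
$$\mathbb EW\le\beta^2\lambda^2\sum_Tx'(T)^2\le2\theta\beta^2\lambda^2=\xi/2 .$$
Thus $W\le\xi$ with probability at least $1/2$.

Fix an outcome in which $W\le\xi$ and every $i$ has a witness. As $Z_s\le1$, each class satisfies $Z(T)^2-Z(T)\le W\le\xi$, whence $Z(T)\le1+\xi$. Select one witness for each $i$. Put $w_s=\max\{R_s,\eta\}/(1+2\xi)$ on the selected elements, and $w_s=0$ elsewhere. Then
$$w(T)\le\frac{Z(T)+p\eta}{1+2\xi}\le1 .$$
Let $s$ be the witness selected for $i$. If $x_s=0$, then $w_sL^i_s>0=x_s$. Otherwise, the two inequalities defining a witness give $R_sL^i_s>x'_s$, and so $w_sL^i_s>x_s$. $\square$

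**The main result.** An instance of *Label Cover* consists of a bipartite multigraph $(A,B,F)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling $\chi:A\cup B\to\Sigma$ *satisfies* the edge $f=(a,b)$ if $\pi_f(\chi(a))=\chi(b)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the following result.

> **Dinur and Steurer [12, Corollary 1.4].** For every constant $\alpha>0$, given a Label Cover instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to decide whether its value is 1 or at most $(\log N)^{-\alpha}$.

The definitions in [12] also allow edge weights and partial maps, but this makes no difference. Normalize the weights to sum to 1, and replace an edge of weight $\omega$ by $\lfloor N^2\omega\rfloor$ copies. Let each copy send all labels outside its domain to a new label of its own. The size stays polynomial and value 1 is preserved. A vertex of $B$ with a new label satisfies at most one edge, so the value increases by at most $O(1/N)$.

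**Theorem 1.1**

*(i) We have $\rho_2=3/2$, $\ H_h\le\rho_h\le\sum_{r=1}^hH_r/r$ for all $h$, and $\rho_h=(\frac12+o(1))\ln^2h$.*

*(ii) Fix integers $h\ge2$ and $g\ge1$, and fix $0<\varepsilon<1/3$. Let $p(n)=2^{\lceil\log_2n\rceil^g}$. Given an instance with $n$ nodes and a rational $C>0$, it is NP-hard to distinguish between*
$$OPT_h\le C\qquad\text{and}\qquad OPT_{p(n)}>(1-\varepsilon)\rho_h\,C .$$

*(iii) Statement (ii) also holds when $h$ is part of the input and satisfies $n^{1/8}\le h\le n$.*

*Statements (ii) and (iii) hold even if all pairs have the same destination, all costs are 0 or 1, and every path of $G$ has at most two arcs.*

*Proof:* Take a Label Cover instance, a rational $h$-pattern $(\varphi,\gamma)$ with $\ell$ columns and weight $\Gamma$, and a rational $0<\xi\le1/4$. Let $\delta_a$ be the degree of $a\in A$. Choose a prime $M$ between $\ell|\Sigma|/\xi$ and twice that number, and put
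$$C_0=|F|M^2 .$$

*The network.* There is one destination $t$. For each $a\in A$, create a *block* of $M^2$ origins, identified with the points of a separate copy of the plane $\mathbb F_M^2$. Assign distinct slopes in $\mathbb F_M$ to the pairs $(\sigma,j)\in\Sigma\times[\ell]$.

For each line of block $a$ having the slope of $(\sigma,j)$, create a node $v$, called a *hub*, with *label* $\sigma(v)=\sigma$ and *column* $j(v)=j$. We identify a hub with its line, and denote the set of hubs of block $a$ by $V_a$. Add an arc $(o,v)$ of cost 0 for each origin $o\in v$, and an arc $(v,t)$ of cost 1.

Each hub contains $M$ origins, and two distinct hubs share at most one origin. The $M$ hubs of a block with a given label and column partition the origins of that block.

*The demands.* An *item at* $b\in B$ is a pair $(f,v)$ with $f=(a,b)\in F$ and $v\in V_a$. The items at $b$ are partitioned into the classes
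$$T_{b,\sigma}=\{(f,v)\text{ at }b:\ \pi_f(\sigma(v))=\sigma\},\qquad\sigma\in\Sigma .$$
Introduce a variable $w_{f,v}\ge0$ for each item and a variable $z_b\ge0$ for each $b\in B$, subject to
$$\sum_{b\in B}z_b\le1,\qquad w(T_{b,\sigma})\le z_b\quad\forall b\in B,\ \sigma\in\Sigma. \tag{3}$$
Write $u_v=\sum_fw_{f,v}$. The demand from an origin $o$ of block $a$ to $t$ is
$$d_o=\delta_a\sum_{v\ni o}u_v . \tag{4}$$
Each variable $w_{f,v}$ or $z_b$ is itself the demand of an auxiliary pair, whose origin is a new node joined to $t$ by an arc of cost 0. Thus (3) and (4) describe a polytope $\mathcal D$ by linear constraints on the demands alone.

By (3), $\sum_vu_v\le|\Sigma|$. Hence every hub $v\in V_a$ satisfies
$$\sum_{o\in v}d_o\le\delta_a\Big(Mu_v+\sum_{v'\ne v}u_{v'}\Big)\le\delta_a\big(Mu_v+|\Sigma|\big). \tag{5}$$
Arcs of cost 0 can be given enough capacity for every demand. We therefore specify only the capacity $x_v$ of each arc $(v,t)$.

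*Claim A. If the Label Cover instance has value 1, then $OPT_h\le(\Gamma+\xi)C_0$.*

Let $\chi$ satisfy all edges, and call $v\in V_a$ *chosen* if $\sigma(v)=\chi(a)$. Set
$$x_v=\delta_a\big(M\gamma_{j(v)}+|\Sigma|\big)$$
on the chosen hubs, and $x_v=0$ on the others. The cost is $|F|M(M\Gamma+\ell|\Sigma|)\le(\Gamma+\xi)C_0$. In template $y^i$, each origin of a block sends the fraction $\varphi_{ij}$ of its flow through the unique chosen hub of column $j$ that contains it.

Take any demand in $\mathcal D$, and let $\bar u_j$ be the sum of $u_v$ over all chosen hubs of column $j$. Every item at $b$ whose hub is chosen lies in the single class $T_{b,\chi(b)}$. Hence
$$\sum_j\bar u_j\le\sum_bw(T_{b,\chi(b)})\le1 .$$
So some row $i$ is not blocked by $\bar u$. By (5), the load of $y^i$ at a chosen hub $v\in V_a$ of column $j$ is at most
$$\varphi_{ij}\,\delta_a\big(M\bar u_j+|\Sigma|\big)\le x_v .$$
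The other hubs carry no load. This proves Claim A.

For the converse, consider any feasible solution $(x,y^1,\dots,y^p)$ with $p$ templates. Let $y^i(o,v)$ be the fraction of the flow of $o$ that $y^i$ sends through $v$. For $v\in V_a$ define
$$\bar x_v=\frac{x_v}{\delta_aM^2},\qquad L^i_v=\frac1{M^2}\sum_{o\in v}y^i(o,v).$$
Then $L^i(V_a)=1$ for all $i$ and $a$, and the cost of the solution is
$$M^2\sum_{(a,b)\in F}\bar x(V_a). \tag{6}$$
By (4), the load of $y^i$ on $(v,t)$ is at least $\delta_aM^2u_vL^i_v$. Consequently,
$$y^i\text{ does not serve a demand for which }u_vL^i_v>\bar x_v\text{ at some hub }v. \tag{7}$$

*Claim B. Let $\theta$ be given by (2). If the Label Cover instance has value at most $\xi\theta$, then $OPT_p\ge(1-4\xi)C_0$.*

Suppose that the solution costs less than $(1-4\xi)C_0$. Call $a$ *deficient* if $\bar x(V_a)\le1-3\xi$, and let $F'$ be the set of edges whose endpoint in $A$ is deficient. By (6),
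$$(|F|-|F'|)(1-3\xi)\le(1-4\xi)|F|,$$
so $|F'|\ge\xi|F|$. Let $F'_b$ denote the edges of $F'$ incident to $b$.

Fix $b$ with $F'_b\ne\emptyset$. Let $S$ consist of the items $(f,v)$ with $f\in F'_b$, partitioned by the classes $T_{b,\sigma}$. Give the item $(f,v)$ the capacity $\bar x_v/|F'_b|$ and the loads $L^i_v/|F'_b|$. The total capacity is at most $1-3\xi$, and each of the $p$ load vectors has total 1.

If every class had capacity at most $\theta$, Lemma 1.4 would provide a vector $w$ on $S$. Setting $z_b=1$ and all remaining variables to zero would then give a demand in $\mathcal D$. Since $u_v\ge w_{f,v}$, by (7) no template would serve this demand, contradicting feasibility. Hence there is a label $\chi(b)$ such that
$$\sum_{f=(a,b)\in F'_b}\ \ \sum_{v\in V_a:\ \pi_f(\sigma(v))=\chi(b)}\bar x_v\ >\ \theta\,|F'_b| . \tag{8}$$

Now label each deficient $a$ at random, giving each label $\sigma$ probability at least $\sum_{v\in V_a:\sigma(v)=\sigma}\bar x_v$. This is possible because $\bar x(V_a)\le1$. Label the remaining vertices arbitrarily. By (8), the expected number of satisfied edges exceeds $\theta|F'|\ge\xi\theta|F|$. This contradiction proves Claim B.

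*Proof of (i).* Apply the construction to a Label Cover instance with a single edge, which has value 1. For every hub $v$, some demand has $u_v=1$. With one template, (7) forces $\bar x_v\ge L^1_v$ for all $v$, and (6) gives $OPT_1\ge C_0$. Claim A then yields $\rho_h\ge1/(\Gamma+\xi)$. Since the rational pattern and $\xi$ are arbitrary, $\rho_h\ge r_h$. Lemma 1.1 gives the reverse inequality, so $\rho_h=r_h$. Statement (i) now follows from (1) and Lemmas 1.2 and 1.3.

*Proof of (ii) and (iii).* We may assume that $\varepsilon$ is rational and that the size $N$ of the Label Cover instance is large. Use the theorem of Dinur and Steurer with $\alpha=4g+9$. Choose a rational $h$-pattern with
$$\ell\le N,\qquad 1/\Gamma\ge(1-\varepsilon/2)\rho_h .$$
For (ii) this is one fixed pattern. For (iii) take $h=N$, and build the pattern by Lemma 1.3, using the asymptotics in (i). In both cases $\Gamma<1$.

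Put $\xi=\varepsilon\Gamma/10$ and $C=(\Gamma+\xi)C_0$. Since $1/\Gamma\le\rho_h$, we have $1/\xi=O(\log^2N)$ and $M\le2N^3$. The construction therefore takes polynomial time and has $n\le N^8$ nodes. Adding isolated nodes if necessary, we also have $n\ge N$. This gives the range of $h$ stated in (iii).

For $p=p(n)$ we have $\lambda=O(\log^gN)$, and so
$$\xi\theta=\frac{\xi^4}{4\lambda^4}=\Omega\big((\log N)^{-4g-8}\big).$$
This is at least $(\log N)^{-\alpha}$ for large $N$. If the Label Cover value is 1, Claim A gives $OPT_h\le C$. If it is at most $(\log N)^{-\alpha}$, Claim B gives
$$\frac{OPT_{p(n)}}C\ge\frac{1-4\xi}{\Gamma+\xi}\ge\frac{1-\varepsilon/2}\Gamma\ge(1-\varepsilon/2)^2\rho_h>(1-\varepsilon)\rho_h .$$
The network has the three stated properties by construction. $\square$

**Corollary 1.1** *Assume P $\ne$ NP. For each fixed $h\ge2$, the best constant ratio achievable in polynomial time for $(h\text{-}RND)$ is exactly $\rho_h$. In particular, it is $3/2$ for $(2\text{-}RND)$. This remains true if the algorithm may use polynomially many templates while its cost is compared with $OPT_h$. When $h\le n$ is part of the input, the best ratio is $\Theta(\log^2n)$.*

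*Proof:* Optimal oblivious routing gives the upper bounds. The lower bounds follow from Theorem 1.1 with $g=2$, since $p(n)$ then eventually exceeds every polynomial. $\square$

If $\mathcal D$ is given by its vertices, dynamic routing is a linear program of polynomial size, with one flow for each vertex. A fixed number of templates remains hard in this representation.

**Corollary 1.2** *For each fixed $h\ge2$, it is NP-hard to approximate $(h\text{-}RND)$ within any constant below $\rho_h$, even when the vertices of $\mathcal D$ are listed in the input.*

*Proof:* Use Claims A and B with the pattern and $\xi$ of part (ii), and with $p=h$. Then $\xi\theta$ is a constant. For every constant $\eta>0$ there is an alphabet of constant size for which it is NP-hard to distinguish Label Cover value 1 from value at most $\eta$ [4], [17]. We apply this with $\eta=\xi\theta$.

The polytope (3) is the convex hull of the zero vector and of its faces $z_b=1$. Each such face is a product of $|\Sigma|$ simplices. As $|\Sigma|$ is constant, the vertices of $\mathcal D$ can be listed in polynomial time. $\square$

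Finally, consider the setting of the reduction in [19], where only extreme demands must be served. Lemma 1.1 no longer applies, and the gap becomes polynomial.

**Corollary 1.3** *Suppose that only the explicitly listed extreme points of the demand polytope must be served. For every fixed $0<\varepsilon<1/2$, the problem with two free templates is NP-hard to approximate within $n^{1/2-\varepsilon}$.*

*Proof:* Use the same network with $\ell=2$ and a prime $M\in[N^k,2N^k]$, where $k\ge2$ is a constant. List all demands obtained by choosing one $b$ and two items in different classes at $b$, setting $z_b$ and the two item variables to 1, and setting all other variables in (3) to 0. The list has polynomial size. Its members have distinct $0/1$ vectors $(w,z)$, so they are the extreme points of their convex hull.

Suppose that the Label Cover value is 1. Take the templates of Claim A, with $\varphi$ the $2\times2$ identity matrix. In a listed demand, at most one chosen hub has $u_v>0$. Serve the demand by a template that avoids the column of this hub. By the first inequality in (5), capacity $2\delta_a$ on each chosen hub of block $a$ suffices. The cost is $4|F|M$.

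Conversely, suppose that a solution costs at most $C_0/2$. By (6), the set $F'$ of edges $(a,b)$ with $\bar x(V_a)<1$ contains at least half of $F$. For each such $a$ and for $i=1,2$, choose a hub $v_i(a)\in V_a$ with $L^i_{v_i(a)}>\bar x_{v_i(a)}$.

Let $f=(a,b)$ and $f'=(a',b)$ belong to $F'$, possibly with $f=f'$. The items $(f,v_1(a))$ and $(f',v_2(a'))$ lie in the same class, since otherwise (7) gives a listed demand that neither template serves. Hence, for each $b$, all items $(f,v_1(a))$ with $f=(a,b)\in F'$ lie in one class. Labeling $a$ by $\sigma(v_1(a))$, and $b$ by the index of that class, satisfies all of $F'$.

So a Label Cover value below $1/2$ forces a cost of at least $C_0/2$, and the gap is at least $M/8$. Since $n=O(NM^2)=O(M^{2+1/k})$, this exceeds $n^{1/2-\varepsilon}$ when $k$ and $N$ are large. $\square$

## 2. Conclusions and future research

On directed networks with general demand polytopes, $h$ templates can be cheaper than one by a factor arbitrarily close to $\rho_h$, where $\rho_2=3/2$ and $\rho_h\sim\frac12\ln^2h$. For every fixed $h\ge2$, the same constant is the approximation threshold of $(h\text{-}RND)$, unless P = NP. Polynomial-time methods for improving on oblivious routing, such as those in [18], can therefore help on particular instances but cannot improve its worst-case ratio.

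The exact value of $\rho_h$ for $h\ge3$ remains open; by the identity $\rho_h=r_h$, this is a question about patterns alone. Our reduction uses both the orientation of the arcs and the freedom to choose $\mathcal D$. It leaves open the thresholds for undirected networks and for hose or budgeted demand polytopes.
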